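# Exact Asymptotic Predictability of Delay in Long Tandem Networks Under Markovian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mostafavi, Egger, Dán and Gross measure predictability by the total variation distance between a forecast and the marginal distribution. Their multi-hop analysis treats the hops as independent. We determine the limit of this quantity when the hops feed one another.

We consider $M$ FIFO queues in series with unlimited buffers and a random finite-state Markov source. The hop capacities are driven by independent, possibly different, finite Markov chains. We assume uniform mixing and stability, mild nondegeneracy of the source and hops, and that the limiting mean delay per hop, $z(\lambda)$, is differentiable at the load $\lambda$. For identical hops, the last condition excludes at most countably many loads.

As $M\to\infty$, the best mean predictability of the delay of the packet due $\ell M$ slots ahead converges to $\Psi((1-\ell/h)_+)$. Here $h=\lambda z'(\lambda)>0$, and $\Psi$ is an explicit function that is the same for all networks. One packet counter at the ingress attains this limit. Knowing all past and future channel states, and nothing else, gives limit zero. We also find the exact value of monitoring blocks of hops, and prove a cutoff for the full network state. No product form or reversibility is required.

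## I. Introduction

Predictive quality of service raises two design questions: how far ahead can end-to-end delay be forecast, and what must be measured to forecast it? Mostafavi et al. [1] made these questions precise by comparing the forecast distribution with the marginal one in total variation (TV). They observed numerically that predictability increases with the number of hops, left a formal explanation open, and recommended monitoring the bottleneck.

Their multi-hop formulas assume that the hops evolve independently. Along a physical path, however, the departures of one queue are the arrivals of the next. A burst that has left one buffer still affects later ones, so the path can remember far longer than any single hop. Outside special cases, even the stationary distribution of such a network has no known formula.

We show that the predictability of a long path nevertheless has a simple limit. To leading order, a packet's delay fluctuates only with the amount of traffic that entered during the preceding $hM$ slots, where

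$$h=\frac{d\,(\text{mean delay per hop})}{d\log(\text{load})}.$$

For the observations studied here, the value of an observation is determined by the fraction of this interval that it reveals.

The results are limits as $M\to\infty$ under Assumptions A1–A4 of Section III. These require uniformly mixing and stable hops, a nondegenerate source, queueing at a positive fraction of hops, and differentiability at the load. The contributions are as follows.

- We prove that forecasts are asymptotically Gaussian in TV, and obtain the exact predictability curve (Theorems 1 and 2). The horizon grows linearly in $M$.
- We show that one ingress counter is asymptotically as good as complete telemetry, while channel states alone are asymptotically useless (Theorem 2).
- We evaluate delayed, aggregated and partial observations (Theorem 3). A positive fraction at the end of the path has no forecasting value, even if it contains the bottleneck.
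- We prove that the full network state, started in stationarity, is forgotten abruptly. The cutoff time is asymptotic to $M$ times the derivative of the limiting backlog per hop with respect to load (Theorem 4).
- For Geo/Geo/1 hops, we give all constants in closed form, with no excluded loads.

Section II reviews earlier work and Section III gives the model. Section IV contains the analysis, Section V evaluates examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

Our predictability measure and the three types of imperfect observation come from [1]. Raeis et al. [2] approximate the conditional moments of end-to-end delay given the queue lengths. Casamayor Pujol et al. [3] study when aggregate telemetry predicts the response to a control change. Neither determines forecast distributions as a function of lead time.

For long tandems, path representations and laws of large numbers are developed in [4], [5]. Stochastic network calculus gives delay bounds that are linear in the number of independent hops [6]. These results concern the marginal delay.

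The closest probabilistic results show that, in exclusion and Hammersley-type processes, diffusive fluctuations are inherited from the initial data along characteristics [7]–[9]. Finer estimates are known for exponential last-passage percolation [10]. Cator et al. [11] note that sublinear variance along the characteristic, together with Gaussian equilibrium fluctuations, gives Gaussian fluctuations in other directions. Our Lemma 2 follows the variational mechanism of [8], [9]. Those papers rely on fluctuation estimates for solvable models, which are unavailable here.

We replace these estimates using the method of Benjamini, Kalai and Schramm [12], adapted to directed models in [13]. We also borrow from van den Berg and Kiss [14] the idea of coding dependent weights by independent variables and counting poorly coded sites along a path. Their theorem assumes translation invariance, which fails when the hops differ. An additivity estimate, Lemma 3, removes that requirement in our model.

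Cutoff is known for the totally asymmetric exclusion process with open boundaries, in its high and low density phases [15]. We know of no earlier TV forecast limit, sharp horizon or cutoff for general Markov-modulated tandems.

## III. System Model and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for TV distance, $\mathcal N(a,v)$ for the normal law with mean $a$ and variance $v$, and $\varphi_v$ for the density of $\mathcal N(0,v)$. To compare an integer variable with a normal law, we add an independent uniform variable on $[0,1)$. This does not change TV distances between integer laws. For a union of real intervals, $|\cdot|$ denotes length. Positive constants $C,c$ may change from line to line and do not depend on $M$.

### B. Multi-Hop System Model

In slot $t\in\mathbb Z$, the source emits $a_t$ packets and hop $m$ can serve $\omega_{m,t}$ packets. Service is FIFO and buffers are unlimited. With $d_{0,t}=a_t$, queue lengths and departures satisfy

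$$Q_{m,t}=(Q_{m,t-1}+d_{m-1,t}-\omega_{m,t})_+,\qquad d_{m,t}=Q_{m,t-1}+d_{m-1,t}-Q_{m,t}.$$

For Bernoulli arrivals and capacities, each hop is the Geo/Geo/1 queue of [1] without the buffer limit. The network is in its stationary regime.

Let $\lambda=\mathbb E a_t$, and let $A(t)$ be the cumulative arrivals, with $A(0)=0$. For a set $I\subset\mathbb R$, put $\tilde A(I)=\sum_{t\in I\cap\mathbb Z}(a_t-\lambda)$. For real $t$, put $\tilde A(t)=A(\lfloor t\rfloor)-\lambda\lfloor t\rfloor$. The backlog of the first $m$ hops is $B_{m,t}=\sum_{j\le m}Q_{j,t}$, and their departure counter is $N_m(t)=A(t)-B_{m,t}$.

A *path* on $(s,t]$ in an interval $I$ of hops is a nondecreasing map $\gamma:\{s+1,\dots,t\}\to I$. Its length is $t-s$, its sites are the pairs $(\gamma(u),u)$, and its cost is $\sum_u\omega_{\gamma(u),u}$. Let $S_I(s,t)$ be the least cost. A subscript $m$ stands for $I=\{1,\dots,m\}$. Iterating the queue recursion gives the standard formulas

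$$N_m(t)=\min_{s\le t}\{A(s)+S_m(s,t)\},\qquad B_{m,t}=\max_{n\ge0}\{A(t)-A(t-n)-S_m(t-n,t)\}.\tag{1}$$

Replacing the source by a constant fluid of rate $\nu$ gives the backlog

$$Y_{I,t}(\nu)=\max_{n\ge0}\{\nu n-S_I(t-n,t)\},\qquad y_I(\nu)=\mathbb E\,Y_{I,t}(\nu).\tag{2}$$

The function $y_I$ is convex and nondecreasing, and it depends only on the hops.

### C. Markovian Model of the Source and Hops

The batch size $a_t$ and the capacities $\omega_{m,t}$ are nonnegative integer functions of chains $X^{(0)}_t$ and $X^{(m)}_t$, respectively. These $M+1$ chains are independent, stationary, finite, irreducible and aperiodic. We consider a sequence of networks indexed by $M$.

**A1 (hops).** There are constants $K$, $p>0$ and $\mu>\lambda$ with the following properties. Every hop has at most $K$ states, capacity at most $K$, and mean capacity at least $\mu$. Its nonzero transition probabilities are at least $p$.

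**A2 (source).** The source does not depend on $M$. It has two states with self-loops whose batch sizes differ by one.

**A3 (queueing).** At least a fixed positive fraction of the hops have a state with a self-loop and capacity below $\lambda$.

**A4 (regular load).** For $x\in[0,1]$ and $\nu\in[0,\mu)$, the limit

$$g(x,\nu)=\lim_{M\to\infty}y_{\lfloor xM\rfloor}(\nu)/M\tag{3}$$

exists, and $g(\nu):=g(1,\nu)$ is differentiable at $\lambda$.

The hops may be, for example, Gilbert–Elliott channels or lazy random walks over channel quality levels. Lemma 1 shows that the limit (3) always exists along a subsequence. Since $g$ is convex, differentiability then fails at no more than countably many loads.

We use the classical limit theorems for finite chains [16]. Under A2, the source has asymptotic variance $\sigma^2>0$, and $\tilde A(M\,\cdot)/\sqrt M$ converges to a Brownian motion of variance $\sigma^2$. Moreover, with $\pi$ its stationary law,

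$$\sup_{k,x,x'}\left|\sigma\sqrt t\,\Pr\nolimits_x\big(A(t)=k,\ X^{(0)}_t=x'\big)-\pi(x')\,\varphi_1\!\Big(\frac{k-\lambda t}{\sigma\sqrt t}\Big)\right|\to0.\tag{4}$$

The two self-loops in A2 rule out both zero variance and a lattice span larger than one.

### D. Predictability Model and Definitions

The present is slot $0$. Our target $Z_L$ is the end-to-end delay of the packet due $L$ slots ahead, namely packet number $k=\lceil\lambda L\rceil$:

$$Z_L=t^{\rm out}-t^{\rm in},\qquad t^{\rm in}=\min\{t:A(t)\ge k\},\qquad t^{\rm out}=\min\{t:N_M(t)\ge k\}.$$

**Definition 1.** As in [1], the predictability given an observation $O$ is

$$D(L;O)=\|\Pr(Z_L\mid O)-\Pr(Z_L)\|.$$

The mean horizon $H_\epsilon$ is the first $L\ge1$ at which $\mathbb E D(L;O)<\epsilon$ when $O$ is the entire past of the network.

This horizon averages over observations, whereas that of [1] takes the worst observation. Note that $\mathbb E D$ is the TV distance between the law of $(O,Z_L)$ and the product of its marginals.

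The limits will involve, for $0\le r<1$ and a standard normal $G$,

$$\psi_r(u)=\|\mathcal N(u,1-r)-\mathcal N(0,1)\|,\qquad \Psi(r)=\mathbb E\,\psi_r(\sqrt r\,G).$$

Thus $\Psi(r)$ is the TV distance between a standard normal pair with correlation $\sqrt r$ and an independent pair. It is continuous, with $\Psi(0)=0$ and $\Psi(1^-)=1$. It is strictly increasing, because lowering the correlation applies a kernel with positive density, which strictly contracts TV.

## IV. Predictability Analysis

The two quantities that govern the analysis are

$$\tau(x)=\partial_\nu g(x,\lambda),\qquad h=\tau(1)-\frac{g(\lambda)}{\lambda}.$$

**Lemma 1.** Assume A1 and A2.

(a) $\mathbb E B_{m,t}=y_m(\lambda)+O(\sqrt M)$, uniformly in $m\le M$.

(b) The limit (3) exists along a subsequence. It exists along the whole sequence if the network consists of a fixed list of homogeneous segments in fixed proportions.

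(c) Under A4, $g-g(x,\cdot)$ is convex and $\tau(x)$ exists. The function $\tau$ is nondecreasing and Lipschitz, with $\tau(0)=0$.

(d) Under A3 and A4, $h>0$.

*Proof:* See Appendix A.

By (a) and Little's law, the limiting mean delay per hop is $z(\lambda)=g(\lambda)/\lambda$. Hence $h=\lambda z'(\lambda)$.

The next result says that the noise generated by all $M$ channels together is smaller than the $\sqrt M$ fluctuations of the source.

**Proposition 1.** Under A1, $\operatorname{Var}Y_{M,t}(\lambda)\le CM/\log M$ for $M\ge2$.

*Proof:* See Appendix B.

It follows that $\tau(x)M$ is the time a traffic fluctuation takes to reach hop $\lfloor xM\rfloor$.

**Lemma 2.** Assume A1, A2 and A4.

(a) Fix $\varepsilon>0$. With probability $1-O(M^{-8})$, every maximizing $n$ for $B_{m,t}$ or $Y_{m,t}(\lambda)$ satisfies $|n-\tau(m/M)M|\le\varepsilon M$. The bound is uniform in $m\le M$ and $t$.

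(b) For fixed $x$, $m=\lfloor xM\rfloor$ and any deterministic $t=t_M$,

$$B_{m,t}=y_m(\lambda)+\tilde A\big((t-\tau(x)M,\,t]\big)+o_P(\sqrt M).\tag{5}$$

Equivalently,

$$N_m(t)=\lambda t-y_m(\lambda)+\tilde A\big(t-\tau(x)M\big)+o_P(\sqrt M).\tag{6}$$

*Proof:* Choose $\eta>0$ so small that $g(\lambda+\eta)-2g(\lambda)+g(\lambda-\eta)<\varepsilon\eta/2$. By Lemma 1(c), the same inequality holds for every $g(x,\cdot)$. Both of its difference quotients with step $\eta$ are therefore within $\varepsilon/2$ of $\tau(x)$.

By (10), (11) and (13) in Appendix A, the following hold with probability $1-O(M^{-8})$:

- all maximizing lengths are at most $T=O(M)$;
- $|\tilde A((t-n,t])|\le M^{2/3}$ for all $n\le T$;
- $|Y_{m,t}(\nu)-y_m(\nu)|\le M^{2/3}$ for $\nu\in\{\lambda,\lambda\pm\eta\}$.

On this event, any maximizing $n$ satisfies $\lambda n-S_m(t-n,t)\ge Y_{m,t}(\lambda)-2M^{2/3}$. Using the same $n$ in (2) at the rates $\lambda\pm\eta$ gives

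$$y_m(\lambda\pm\eta)-y_m(\lambda)\ge\pm\eta n-4M^{2/3}.$$

Convergence in (3) is uniform in $x$, since the functions are monotone in $x$ and the limit is continuous. This proves (a).

Next, insert each of the two maximizers into the other maximization. On the event in (a),

$$\big|B_{m,t}-Y_{m,t}(\lambda)-\tilde A((t-\tau(x)M,t])\big|\le\max_{|n-\tau(x)M|\le2\varepsilon M}\big|\tilde A(t-n)-\tilde A(t-\tau(x)M)\big|.$$

By the invariance principle, the right side divided by $\sqrt M$ tends to zero in probability as $M\to\infty$ and then $\varepsilon\to0$. Proposition 1 lets us replace $Y_{m,t}(\lambda)$ by its mean. ∎

We now describe observations by the part of the source's past that they reveal. Let $L/M\to\ell\in(0,\infty)$ and put $J=(\ell-h,\ell]$. Let $W\subset(-\infty,0]$ be a finite union of closed intervals, possibly empty or unbounded. Define $\mathcal G_W$ to be the $\sigma$-field generated by all hop chains at *all* times and by $X^{(0)}_t$ for $t\in MW$. Put

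$$\xi_W=\tilde A\big(M(J\cap W)\big),$$

and let $W^\varepsilon$ be the closed $\varepsilon$-neighborhood of $W$ in $(-\infty,0]$.

**Definition 2.** An observation $O=O_M$ *has window $W$* if:

(i) for every $\varepsilon>0$, it agrees with some $\mathcal G_{W^\varepsilon}$-measurable variable with probability tending to one;

(ii) some function of $O$ equals $\xi_W+o_P(\sqrt M)$.

**Theorem 1 (Forecast Distribution).** Assume A1–A4 and $L/M\to\ell\in(0,\infty)$. If $O$ has window $W$, then

$$\mathbb E\left\|\Pr(Z_L\mid O)-\mathcal N\!\left(\frac{y_M(\lambda)+\xi_W}{\lambda},\ \frac{\sigma^2M\,|J\setminus W|}{\lambda^2}\right)\right\|\to0.\tag{7}$$

Consequently, with $r=|J\cap W|/h$,

$$D(L;O)=\psi_r\!\left(\frac{\xi_W}{\sigma\sqrt{hM}}\right)+o_P(1),\qquad \mathbb E D(L;O)\to\Psi(r).\tag{8}$$

*Proof:* See Appendix C.

**Theorem 2 (Horizon and Optimal Observation).** Assume A1–A4 and $L/M\to\ell\in(0,\infty)$. Let $O$ be any function of the source up to slot $0$ and of the hop chains at all times. This includes every function of the network's past.

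(a) If $O$ determines the number of arrivals in the last $(h-\ell)_+M$ slots, then

$$\mathbb E D(L;O)\to\Psi\big((1-\ell/h)_+\big).$$

(b) For every such $O$, whether or not it determines that number, $\limsup\mathbb E D(L;O)\le\Psi((1-\ell/h)_+)$.

(c) If $O$ depends only on the hop chains, then $\mathbb E D(L;O)\to0$.

(d) For every $\epsilon\in(0,1)$,

$$H_\epsilon/M\to\big(1-\Psi^{-1}(\epsilon)\big)\,\lambda z'(\lambda).$$

*Proof:* Parts (a) and (c) are Theorem 1 with $W=(-\infty,0]$ and $W=\emptyset$. Part (b) follows from (a), because $\mathbb E D$ cannot increase when information is discarded.

For (d), let $O$ be the entire past. We must also cover $L/M\to0$. Expansion (18) in Appendix C holds in that case too. It places $Z_L$ within $o_P(\sqrt M)$ of a function of $O$ that has nondegenerate normal fluctuations of order $\sqrt M$. The event that the two are within $\eta\sqrt M$ has probability tending to one under the joint law, and at most $C\eta+o(1)$ under the product law. Hence $\mathbb E D\to1$.

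With (a), this gives uniform convergence for $L/M$ in bounded sets. The claim follows because $\Psi$ is continuous and strictly increasing. ∎

For $\ell<h$, the variance of the optimal Gaussian forecast in (7) is asymptotic to $\sigma^2L/\lambda^2$. It does not depend on the hops at all.

### A. Imperfect Observations Impact

**Theorem 3.** Assume A1–A4 and $L/M\to\ell\in(0,\infty)$. Put $b=(h-\ell)_+$. In cases (a)–(c), formula (8) holds with the stated $r$.

(a) *Delayed observation.* If $O$ is the entire past up to slot $-dM$, where $d\ge0$, then $r=(b-d)_+/h$.

(b) *Downstream history.* Let $O$ be the entire past of the stream leaving hop $\lfloor xM\rfloor$ and of all later hops. Then $r=(b-\tau(x))_+/h$.

(c) *Snapshots of blocks.* Fix finitely many disjoint intervals $(x_i,x_i']\subset[0,1]$. Let $O$ list the present queue lengths and channel states of the hops $m$ with $m/M$ in these intervals. Then

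$$r=\frac1h\sum_i\Big[\min\{\tau(x_i'),b\}-\min\{\tau(x_i),b\}\Big].\tag{9}$$

(d) *Aggregation.* For every $\delta>0$, the ingress counter of Theorem 2(a) can be quantized to a number of levels independent of $M$ so that $\liminf\mathbb E D\ge\Psi(b/h)-\delta$.

*Proof:* In (a), the window is $(-\infty,-d]$.

For (b), take $W=(-\infty,-\tau(x)]$ and $m=\lfloor xM\rfloor$. Restrict the minimum for $N_m(t)$ in (1) to $s\in MW^\varepsilon$. For $t\le-\tau(x)M$ this changes nothing. For the remaining $O(M)$ times $t\le0$, Lemma 2(a) and a union bound show that it changes nothing with probability tending to one.

The increments of the restricted minimum are $\mathcal G_{W^\varepsilon}$-measurable, since the additive normalization of $A$ cancels. All later queues are functions of the departure stream and the hop chains. This proves condition (i) of Definition 2. Condition (ii) follows by applying (6) at times $0$ and $-\lfloor(b-\tau(x))_+M\rfloor$ and subtracting.

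For (c), take $W=\bigcup_iW_i$ with $W_i=[-\tau(x_i'),-\tau(x_i)]$. For a hop in block $i$, write $Q_{m,0}=N_{m-1}(0)-N_m(0)$ and restrict both minima to $s\in MW_i^\varepsilon$. The resulting difference depends on the source only through its increments in that interval. Lemma 2(a) and a union bound over $m$ give (i).

By Lemma 1(c), there is an $x^*$ with $\tau(x^*)=b$. By (5), the sum of the observed queue lengths with $m\le x^*M$ equals a deterministic number plus $\xi_W+o_P(\sqrt M)$. This gives (ii).

For (d), let $\xi$ be the centered counter, and write $\mathcal N_\xi$ for the normal law in (7). The variables $\xi/\sqrt M$ are tight. Rounding them to a suitable fixed finite grid therefore gives $\xi'$ with $\mathbb E\|\mathcal N_\xi-\mathcal N_{\xi'}\|\le\delta/2$. By (7) and convexity of TV, the forecasts given $\xi$ and given $\xi'$ are both within $\delta/2+o(1)$ of $\mathcal N_{\xi'}$ in mean. The triangle inequality finishes the proof. ∎

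Parts (a) and (b) show that moving a monitor to position $x$ is equivalent to delaying its reports by $\tau(x)M$ slots. Since $\tau$ is continuous and $\tau(1)>h$, a positive fraction at the end of the path is asymptotically useless for every $\ell>0$.

### B. Mixing of the Network State

Let $\Sigma_t$ list all chain states and queue lengths at slot $t$. It is a Markov chain, and we write $\Pi$ for its stationary law.

**Theorem 4 (Cutoff).** Assume A1–A4 and $L/M\to\ell\in(0,\infty)$. Then

$$\mathbb E\,\|\Pr(\Sigma_L\mid\Sigma_0)-\Pi\|\to\begin{cases}1,&\ell<g'(\lambda),\\0,&\ell>g'(\lambda).\end{cases}$$

*Proof:* Recall that $g'(\lambda)=\tau(1)$. Suppose first that $\ell>\tau(1)+2\varepsilon$. By Lemma 2(a), with probability tending to one, the minimizers for all $N_m(L)$ lie after slot $\varepsilon M$. With probability tending to one, $(0,\varepsilon M]$ is also synchronizing for all $M+1$ chains, in the sense of Appendix A. On these events, $\Sigma_L$ equals a function of the random maps after slot $0$. Those maps are independent of $\Sigma_0$, so the distance tends to zero.

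If $\ell<\tau(1)$, choose $x,x'$ with $\tau(x)=\tau(1)-\ell$ and $\tau(x')=\ell$. By (5), after deterministic centering, both $B_{\lfloor xM\rfloor,0}$ and $B_{M,L}-B_{\lfloor x'M\rfloor,L}$ equal

$$\tilde A\big((-(\tau(1)-\ell)M,\,0]\big)+o_P(\sqrt M).$$

The first is a function of $\Sigma_0$ and the second of $\Sigma_L$. The centered values are within $\eta\sqrt M$ with probability tending to one. Under $\Pi\otimes\Pi$, this probability is at most $C\eta+o(1)$. Let $\eta\to0$. ∎

By the Markov property, when $\ell>g'(\lambda)$, every metric determined by $(\Sigma_t)_{t\ge L}$ is asymptotically unpredictable from the past.

### C. Geo/Geo/1 Tandem Predictability

**Corollary 1.** Let the source be Bernoulli($\lambda$) with $\lambda>0$. Let hop $m$ have Bernoulli capacities of mean $u(m/M)$, where $u$ is piecewise continuous with values in a compact subset of $(\lambda,1)$. Then A1–A4 hold, and

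$$\tau(x)=\int_0^x\frac{u(s)(1-u(s))}{(u(s)-\lambda)^2}\,ds,\qquad h=\int_0^1\frac{\lambda(1-u(s))}{(u(s)-\lambda)^2}\,ds.$$

*Proof:* A1–A3 are immediate. Feed the network with a Bernoulli($\nu$) source, where $\nu<\inf u$. By the discrete Burke theorem [17], every hop has Bernoulli($\nu$) input, so its mean queue length is $\nu(1-u)/(u-\nu)$. Lemma 1(a) gives $g(x,\nu)=\int_0^x\nu(1-u)/(u-\nu)\,ds$, which is smooth in $\nu$. Differentiating gives the formulas. ∎

Each queue here, viewed alone, is a Geo/Geo/1 chain whose mean predictability decays exponentially in $L$. At $L\sim\ell M$, the sum of the single-hop predictabilities therefore tends to zero. The predictability of the path has a positive limit for $\ell<h$. Thus the subadditivity bound, which [1] proves for independent hops, does not extend to connected queues.

## V. Numerical Results

We evaluate the limiting formulas at the parameters used in [1]. The values are not simulations.

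For identical hops with $\lambda=0.32$ and service probability $0.4$, the mean delay is $7.5$ slots per hop. Delay remains predictable for $h=30$ slots per hop, and the full state is forgotten after $37.5$ slots per hop. The last fifth of the path has no forecasting value.

Next, take $\lambda=0.34$ and three equal segments with service probabilities $0.4$, $0.38$ and $0.4$. Then $h\approx81.7$, $\tau(1/3)\approx22.2$ and $\tau(2/3)\approx71.3$. Formula (9) gives these values of $r$:

| Lead time $\ell$ | First segment | Bottleneck segment | Last segment | All hops, or ingress counter |
|---|---|---|---|---|
| 5 | 0.272 | 0.601 | 0.066 | 0.939 |
| 25 | 0.272 | 0.422 | 0 | 0.694 |
| 50 | 0.272 | 0.116 | 0 | 0.388 |
| 65 | 0.204 | 0 | 0 | 0.204 |

The bottleneck is the best segment to snapshot only for $\ell<37.25$. Beyond $\ell\approx59.5$ it has no value, and the first segment alone is optimal. The first and last segments, which are interchangeable in the independent-hop model, behave very differently.

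## VI. Conclusions

Under A1–A4, the delay–load curve of a long path determines its limiting predictability curve, and an ingress counter attains it. The backlog curves of the path's prefixes determine the value of monitoring blocks of hops.

The results have four limitations.

- They are asymptotic in $M$, and we give no rate for the TV convergence.
- They require unlimited buffers and a source with $\sigma>0$, so periodic traffic is not covered.
- We do not know whether a point of nondifferentiability of $g$ can occur under A3.
- Our delay target is indexed by packet, whereas [1] indexes it by slot. The smoothing step in Appendix C uses this choice, and we do not claim TV convergence for slot-indexed virtual delay.

## Appendix A: Path Estimates and Proof of Lemma 1

Fix $\lambda_+\in(\lambda,\mu)$. All fluid rates below lie in $[0,\lambda_+]$, and all intervals contain at most $M$ hops.

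**Random maps.** Write $X^{(m)}_t=F_{m,t}(X^{(m)}_{t-1})$ with independent random maps $F_{m,t}$. The images of different states are drawn independently from the corresponding rows of the transition matrix. Every possible map then has probability at least $p^K$.

Call $(s,t]$ *synchronizing* for chain $m$ if $F_{m,t}\circ\dots\circ F_{m,s+1}$ is constant. The $K^2$-th power of each transition matrix is positive, so any two trajectories can be merged within $K^2$ steps. Hence $K^3$ steps synchronize with probability at least $p^{K^4}$. An interval of length $j$ therefore fails to synchronize with probability at most $Ce^{-cj}$. The stationary chain is a function of the past maps [18]. We represent the source in the same way.

This uniform mixing gives uniformly bounded solutions of the Poisson equations. Centered capacity sums are thus martingales with bounded increments, up to a bounded remainder. By Hoeffding's lemma, for all real $\theta$,

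$$\mathbb E\exp\Big(\theta\sum_{t=1}^n(\omega_{m,t}-\mathbb E\omega_{m,t})\Big)\le e^{C|\theta|+C\theta^2n}.\tag{10}$$

The same bound holds for $\tilde A(n)$.

**Path lengths.** The *weight* of a path is the input during its time interval minus its cost. For any $\eta>0$, the number of paths of length $n$ through $b$ hops, ending at a given slot, is

$$\binom{n+b-1}{b-1}\le e^{\eta n}(1-e^{-\eta})^{-b}.$$

Use (10) and independence of the hops, taking first $\theta>0$ and then $\eta$ small. For either fluid or random input,

$$\mathbb E\sum_{\gamma\text{ of length }n}e^{\theta\,\mathrm{weight}(\gamma)}\le C^be^{-cn}.$$

Jensen's inequality gives $y_I(\nu)\le Cb$ when $I$ has $b$ hops. Let $n^*$ be the greatest length of a path of nonnegative weight, for either input. For $T=\kappa M$ with a large integer constant $\kappa$,

$$\Pr(n^*\ge n)\le Ce^{-cn}\qquad(n\ge T).\tag{11}$$

**Truncation and concentration.** Choose $R=\lceil C\log M\rceil$ so that $R$ steps fail to synchronize with probability at most $M^{-10}$. Define $\hat\omega_{m,t}$ by starting chain $m$ from a fixed state at slot $t-R$. A hat on a fluid maximum means that we use $\hat\omega$ and only paths of length at most $T$. By (11) and a union bound, this changes the maximum with probability $O(M^{-8})$, and by $O(M^{-3})$ in $L^2$.

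Let $\Phi$ be such a truncated maximum over any fixed nonempty family of paths ending at a given slot. It depends on at most $T+R$ independent columns $(F_{m,t})_m$. A path has one site per slot, so changing one column changes $\Phi$ by at most $KR$. The bounded differences inequality [19] gives

$$\mathbb E e^{\theta(\Phi-\mathbb E\Phi)}\le e^{C\theta^2M\log^2M}\qquad(\theta\in\mathbb R).\tag{12}$$

In particular,

$$\Pr\big(|Y_{I,t}(\nu)-y_I(\nu)|>M^{2/3}\big)=O(M^{-8}).\tag{13}$$

**Lemma 3 (Additivity).** Split an interval of hops into consecutive segments $I_1,\dots,I_b$. Let $Y^*$ be the greatest weight of a path ending at slot $0$ when each slot spent in $I_i$ earns input $\nu_i\le\lambda_+$. Then

$$0\le\mathbb EY^*-\sum_iy_{I_i}(\nu_i)\le C\sqrt{bM}\,\log^{3/2}M.$$

*Proof:* For the lower bound, take an optimal path in $I_b$ ending at $0$. Precede it by an optimal path in $I_{b-1}$ ending where the first one starts, and continue in this way. Each ending time is independent of the segment about to be used. By stationarity, the expected total is $\sum_iy_{I_i}(\nu_i)$.

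For the upper bound, truncate, and fix the starting time and the times at which the path changes segment. There are at most $(T+1)^b$ choices. For each choice, the maximum $\Phi$ satisfies $\mathbb E\Phi\le\sum_iy_{I_i}(\nu_i)+o(1)$. By (12), maximizing over the choices adds at most $C\sqrt{M\log^2M\cdot b\log(T+1)}$ in expectation. ∎

**Proof of Lemma 1(a).** By (1) and (2),

$$|B_{m,t}-Y_{m,t}(\lambda)|\le\max_{n\le n^*}|\tilde A((t-n,t])|.$$

The right side has mean $O(\sqrt M)$ by (11) and Doob's inequality.

**Proof of Lemma 1(b) and (c).** For $m<m'$, Lemma 3 gives

$$y_{m'}(\nu)-y_m(\nu)=y_{(m,m']}(\nu)+o(M).$$

The function $y_{(m,m']}$ is convex and nondecreasing, with values in $[0,C(m'-m)]$ on $[0,\lambda_+]$. Since $\lambda_+<\mu$ is arbitrary, the functions in (3) are asymptotically equicontinuous on compact sets. A convergent subsequence therefore exists.

For identical hops, $y_m$ is superadditive in $m$ by Lemma 3, so $y_m/m$ converges. Lemma 3 extends this to finitely many homogeneous segments.

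For $x<x'$, the limit $g(x',\cdot)-g(x,\cdot)$ is convex and nondecreasing, with values in $[0,C(x'-x)]$ on $[0,\lambda_+]$. If a sum of convex functions is differentiable at a point, so is each summand. Hence $\tau(x)$ exists, and $0\le\tau(x')-\tau(x)\le C(x'-x)$.

**Proof of Lemma 1(d).** Define

$$n_m(k)=\max\Big\{n\ge0:\sum_{-n<t\le0}\omega_{m,t}\le k\Big\},\qquad \zeta_m=\mathbb E\,n_m(0).$$

We always have $Y_{\{m\},0}(\lambda)\ge\lambda n_m(0)$. Consider a hop as in A3. With probability at least $c$, it stays in its slow state for a large fixed number of slots and then, within $K$ steps, reaches a state of positive capacity at slot $0$. On this event, $n_m(0)=0$ and $Y_{\{m\},0}(\lambda)\ge1$. The lower bound in Lemma 3 now gives

$$y_M(\lambda)/\lambda\ge\sum_m\zeta_m+cM.\tag{14}$$

We compare this with a small rate $\nu$. Among paths whose cost at each hop $m$ is at most $k_m$, a longest one is obtained greedily: go backward from hop $M$ and stay at each hop as long as its budget permits. This follows by induction, because the earliest reachable starting time is monotone in the ending time. By stationarity and independence, the greedy durations are independent and distributed as $n_m(k_m)$.

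By (10), $\Pr(n_m(k)\ge n)\le Ce^{Ck-cn}$. For all small $\theta>0$, it follows that

$$\mathbb Ee^{\theta n_m(0)}\le e^{\theta\zeta_m+C\theta^2},\qquad \mathbb Ee^{\theta n_m(k)}\le e^{C\theta k}\quad(k\ge1).$$

The second bound is obtained at one fixed small exponent and extended downward by Jensen's inequality. Summing over all budgets gives

$$e^{\theta y_M(\nu)/\nu}\le\mathbb Ee^{\theta Y_{M,0}(\nu)/\nu}\le\prod_m\Big(e^{\theta\zeta_m+C\theta^2}+\sum_{k\ge1}e^{-\theta k(1/\nu-C)}\Big).$$

Choose $\nu<\lambda$ so small that the series is at most $\theta^2$. Then $y_M(\nu)/\nu\le\sum_m\zeta_m+C\theta M$. For small enough $\theta$, comparison with (14) yields $g(\nu)/\nu<g(\lambda)/\lambda$. By convexity,

$$g'(\lambda)\ge\frac{g(\lambda)-g(\nu)}{\lambda-\nu}>\frac{g(\lambda)}\lambda.\qquad∎$$

## Appendix B: Proof of Proposition 1

We use Talagrand's inequality [20], in the product-space form given by [21, Theorem 1]. Let $f$ be a function of finitely many independent finite-valued variables, each with all atoms at least $p_0$. Put $\Delta_vf=f-\mathbb E_vf$, where $\mathbb E_v$ averages over variable $v$. Then

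$$\operatorname{Var}f\le C(p_0)\sum_v\frac{\|\Delta_vf\|_2^2}{1+\log(\|\Delta_vf\|_2/\|\Delta_vf\|_1)}.$$

Splitting the sum according to whether the ratio of norms exceeds $M^{1/64}$ gives

$$\operatorname{Var}f\le\frac{C}{\log M}\sum_v\|\Delta_vf\|_2^2+CM^{1/32}\sum_v\|\Delta_vf\|_1^2.\tag{15}$$

Our variables are the maps $F_v$, indexed by $v=(m,t)$. Write $Y_t=Y_{M,t}(\lambda)$. Following the averaging idea of [12], put

$$w=\lceil M^{1/4}\rceil,\qquad f=\frac1w\sum_{t=0}^{w-1}\hat Y_t.$$

The fluid backlog changes by at most $K$ per slot, so $\|f-Y_0\|_2\le CM^{1/4}$. It therefore suffices to bound $\operatorname{Var}f$.

**Effect of one map.** For $v=(m,t)$, let $\rho_v$ be the least $j\ge1$ for which $(t,t+j]$ is synchronizing for hop $m$, capped at $R$. Resampling $F_v$ can change $\hat\omega_{m,u}$ only for $t\le u<t+\rho_v$.

Let $\gamma$ be an optimal path for $\hat Y_0$, chosen by a fixed rule. Let $\hat Y_0^v$ be the maximum after resampling. Evaluating $\gamma$ in the new environment gives

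$$(\hat Y_0-\hat Y_0^v)_+\le K\rho_v\,\mathbf 1\{\gamma(u)=m\text{ for some }u\in[t,t+\rho_v)\}.\tag{16}$$

By exchangeability,

$$\|\Delta_v\hat Y_0\|_2^2=\mathbb E(\hat Y_0-\hat Y_0^v)_+^2,\qquad\|\Delta_v\hat Y_0\|_1\le2\,\mathbb E(\hat Y_0-\hat Y_0^v)_+.$$

**The first sum in (15).** Call every site $1$-*bad*. For $j\ge2$, call $(m,u)$ $j$-*bad* if $(t,t+j-1]$ is not synchronizing for hop $m$ for some $t\in(u-j,u]$. This event has probability at most $q_j=Cje^{-cj}$. It depends only on maps at times in $(u-j,u+j)$.

Let $V_j$ be the largest number of $j$-bad sites on a path of length at most $T$ ending at $0$. Each nonzero term in (16) with $\rho_v=j$ can be assigned to a $j$-bad site of $\gamma$, and each site receives at most $j$ such terms. Hence

$$\sum_v(\hat Y_0-\hat Y_0^v)_+^2\le K^2\sum_jj^3V_j.$$

Split the slots into residue classes modulo $2j$. Within one class, sites at distinct slots are bad independently. The number of sets of $k$ sites lying on a common path is at most

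$$\binom Tk\binom{M+k-1}k\le(2e^2T^2/k^2)^k.$$

Put $k_0=8T\sqrt{q_j}$. The probability that some path has $k$ bad sites in a given class is at most $(k_0/2k)^{2k}$. Summing over $k>k_0$ shows that the expected maximum number in that class is at most $2k_0$. Thus $\mathbb EV_j\le CjT\sqrt{q_j}$.

Since $\sum_jj^4\sqrt{q_j}<\infty$, convexity and stationarity give

$$\sum_v\|\Delta_vf\|_2^2\le\sum_v\|\Delta_v\hat Y_0\|_2^2\le CM.$$

**The second sum in (15).** Let $\beta_m$ be the expected number of slots that $\gamma$ spends at hop $m$, so that $\sum_m\beta_m\le T$. By (16),

$$\|\Delta_{(m,t)}\hat Y_0\|_1\le2KR,\qquad\sum_t\|\Delta_{(m,t)}\hat Y_0\|_1\le2KR^2\beta_m.$$

Both bounds pass to $f$. Averaging over $w$ time shifts also gives $\|\Delta_{(m,t)}f\|_1\le2KR^2\beta_m/w$. Therefore

$$\sum_v\|\Delta_vf\|_1^2\le CR^4\sum_m\beta_m\min\{1,\beta_m/w\}.\tag{17}$$

Let $\mathcal B=\{m:\beta_m>\sqrt w\}$. This deterministic set has at most $CM^{7/8}$ elements. Hops outside it contribute at most $CM^{7/8}$ to the sum over $m$ in (17).

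It remains to show that the path cannot spend much time in $\mathcal B$. Let $Y^*$ be the maximum when the hops in $\mathcal B$ earn rate $\lambda_+$ and the others earn $\lambda$. Evaluating $\gamma$ gives

$$(\lambda_+-\lambda)\sum_{m\in\mathcal B}\beta_m\le\mathbb EY^*-\mathbb EY_0+o(1).$$

Split the hops into the singletons of $\mathcal B$ and the remaining intervals. Apply the upper bound of Lemma 3 to $Y^*$ and the lower bound to $Y_0$. The terms for the remaining intervals cancel, leaving

$$\mathbb EY^*-\mathbb EY_0\le CM^{7/8}+CM^{15/16}\log^{3/2}M.$$

Thus (17) is at most $CM^{15/16}\log^6M$. Substituting in (15),

$$\operatorname{Var}f\le\frac{CM}{\log M}+CM^{31/32}\log^6M\le\frac{CM}{\log M}.\qquad∎$$

## Appendix C: Proof of Theorem 1

Write $y=y_M(\lambda)$, $k=\lceil\lambda L\rceil$ and $u_0=L+y/\lambda$. Let $\mathcal N_W$ be the normal law in (7). Steps 1–4 prove (7) when the observation is $\mathcal G_W$. Step 5 treats a general $O$.

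**Step 1: linear expansion.** We have $u_0-\tau(1)M=(\ell-h)M+o(M)$. For each fixed real $x$, the invariance principle and (6) give

$$A(\lfloor L+x\sqrt M\rfloor)-k=\lambda x\sqrt M+\tilde A(\ell M)+o_P(\sqrt M),$$

$$N_M(\lfloor u_0+x\sqrt M\rfloor)-k=\lambda x\sqrt M+\tilde A((\ell-h)M)+o_P(\sqrt M).$$

Both counters are nondecreasing, and the random terms divided by $\sqrt M$ are tight. Applying these relations on finite grids of $x$ locates the crossing times:

$$t^{\rm in}=L-\frac{\tilde A(\ell M)}\lambda+o_P(\sqrt M),\qquad t^{\rm out}=u_0-\frac{\tilde A((\ell-h)M)}\lambda+o_P(\sqrt M).$$

Subtracting gives

$$Z_L=\frac{y+\tilde A(MJ)}{\lambda}+o_P(\sqrt M).\tag{18}$$

This step also holds for $\ell=0$.

**Step 2: conditional weak convergence.** Remove $\lceil M^{1/4}\rceil$ slots from both ends of each component of $M(J\setminus W)$. This changes $\tilde A(M(J\setminus W))$ by $o(\sqrt M)$.

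With probability tending to one, all removed margins are synchronizing for the source. The source on the trimmed components and the source on $MW$ then agree with functions of disjoint sets of random maps. Their joint law is therefore within $o(1)$ in TV of a product law.

Let $f_M$ be the conditional density, given $\mathcal G_W$, of

$$\frac{Z_L-(y+\xi_W)/\lambda}{\sqrt M},$$

with the uniform variable of Section III-A added to $Z_L$. By (18), the central limit theorem and independence of the source from the hops, $f_M$ converges weakly in probability to $\varphi_v$. Here $v=\sigma^2|J\setminus W|/\lambda^2$, which is positive because $\ell,h>0$.

**Step 3: smoothing by the last arrivals.** We show that the latest arrivals randomize the packet's arrival time without affecting its departure time.

Fix $0<\varepsilon<\min\{\ell,h\}/3$ and put $L'=\lfloor L-\varepsilon M\rfloor$. Let $\mathcal H\supset\mathcal G_W$ be generated by all hop chains and by the source up to slot $L'$.

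By Step 1, with probability tending to one, $t^{\rm out}$ lies in $\mathcal U=\{u\in\mathbb Z:|u-u_0|\le\varepsilon M\}$. By Lemma 2(a) and a union bound, with probability tending to one, all minimizers for $N_M(u)$ with $u\in\mathcal U$ satisfy

$$s\le L-hM+2\varepsilon M+o(M)\le L'.$$

Let $t^\circ$ be the first $u\in\mathcal U$ for which $\min_{s\le L'}\{A(s)+S_M(s,u)\}\ge k$, or $0$ if there is none. Then $t^\circ$ is $\mathcal H$-measurable, and $\Pr(t^\circ\ne t^{\rm out})\to0$.

Put $k'=k-A(L')$, so that $k'=\lambda\varepsilon M(1+o_P(1))$. Given $\mathcal H$, and on the event $k'>0$, the variable $t^{\rm in}-L'$ is the time the source needs to emit $k'$ packets from its current state $x$. By (4), the probability that this time equals $t$ is

$$\sum_{x'}\Pr\nolimits_x\big(k'\le A(t)<k'+a(x'),\ X^{(0)}_t=x'\big)=\frac{\lambda}{\sigma\sqrt t}\,\varphi_1\!\Big(\frac{k'-\lambda t}{\sigma\sqrt t}\Big)+o(t^{-1/2}),$$

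where $a(x')$ is the batch size in state $x'$. By Scheffé's lemma, this law is within $o_P(1)$ in TV of $\mathcal N(k'/\lambda,v_0M)$, where $v_0=\sigma^2\varepsilon/\lambda^2$.

Hence $\Pr(Z_L\mid\mathcal H)$ is within $o(1)$, in mean TV distance, of a normal law of variance $v_0M$. Now average conditionally on $\mathcal G_W$. It follows that $f_M$ is within $o_P(1)$ in $L^1$ of a mixture of translates of $\varphi_{v_0}$.

**Step 4: from weak convergence to TV.** For $\eta>0$, Step 3 gives

$$\|f_M-f_M*\varphi_\eta\|_1\le\|\varphi_{v_0}-\varphi_{v_0+\eta}\|_1+o_P(1).$$

Step 2 and Scheffé's lemma give $\|f_M*\varphi_\eta-\varphi_{v+\eta}\|_1\to0$ in probability. Letting $\eta\to0$ shows that $\|f_M-\varphi_v\|_1\to0$ in probability. Since TV is bounded,

$$\mathbb E\|\Pr(Z_L\mid\mathcal G_W)-\mathcal N_W\|\to0.\tag{19}$$

**Step 5: general observations.** Let $\mathcal N(O)$ be $\mathcal N_W$ with $\xi_W$ replaced by the function of $O$ from Definition 2(ii). Then $\mathbb E\|\mathcal N(O)-\mathcal N_W\|\to0$.

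Take any $\varepsilon>0$, and let $O'$ be the $\mathcal G_{W^\varepsilon}$-measurable variable from Definition 2(i). The quantity $\mathbb E\|\Pr(Z_L\mid O)-\mathcal N(O)\|$ is a TV distance between two joint laws. Replacing $O$ by $O'$ changes each of those laws by at most $\Pr(O\ne O')=o(1)$. By convexity and (19),

$$\mathbb E\|\Pr(Z_L\mid O')-\mathcal N(O')\|\le\mathbb E\|\Pr(Z_L\mid\mathcal G_{W^\varepsilon})-\mathcal N(O')\|\le\mathbb E\|\mathcal N_{W^\varepsilon}-\mathcal N_W\|+o(1).$$

The means of the last two normal laws differ by $O(\sqrt{\varepsilon M}+1)$ in $L^2$. Their variances differ by $O(\varepsilon M)$, and both are at least $\sigma^2M\min\{\ell,h\}/\lambda^2$. The right side is thus at most $C\sqrt\varepsilon+o(1)$. Letting $\varepsilon\to0$ proves (7).

Finally, a constant observation has window $\emptyset$. The marginal law of $Z_L$ is therefore within $o(1)$ of $\mathcal N(y/\lambda,\sigma^2hM/\lambda^2)$. Standardizing the two normal laws gives the first part of (8). The second follows because $\xi_W/(\sigma\sqrt{hM})$ converges in law to $\sqrt r\,G$ and $\psi_r$ is bounded and continuous. ∎

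## References

[1] S. Mostafavi, S. Egger, G. Dán and J. Gross, "Predictability of performance in communication networks under Markovian dynamics," arXiv:2408.13196.

[2] M. Raeis, A. Tizghadam and A. Leon-Garcia, "Probabilistic bounds on the end-to-end delay of service function chains using deep MDN," arXiv:2006.16368.

[3] V. Casamayor Pujol, N.-M. Rouska and B. Sedlak, "Top-level operational equilibrium: When is the response of a distributed system predictable from its own telemetry?" arXiv:2611.20780.

[4] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.

[5] F. Baccelli, A. Borovkov and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Relat. Fields*, vol. 118, 2000.

[6] M. Fidler, "An end-to-end probabilistic network calculus with moment generating functions," *Proc. IEEE IWQoS*, 2006.

[7] P. A. Ferrari and L. R. G. Fontes, "Current fluctuations for the asymmetric simple exclusion process," *Ann. Probab.*, vol. 22, 1994.

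[8] T. Seppäläinen, "Diffusive fluctuations for one-dimensional totally asymmetric interacting random dynamics," *Commun. Math. Phys.*, vol. 229, 2002.

[9] F. Rezakhanlou, "A central limit theorem for the asymmetric simple exclusion process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 38, 2002.

[10] M. Balázs, E. Cator and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, vol. 11, 2006.

[11] E. Cator, M. Watanabe and L. P. R. Pimentel, "Influence of the initial condition in equilibrium last-passage percolation models," arXiv:1102.4737.

[12] I. Benjamini, G. Kalai and O. Schramm, "First passage percolation has sublinear distance variance," *Ann. Probab.*, vol. 31, 2003.

[13] B. T. Graham, "Sublinear variance for directed last-passage percolation," arXiv:0909.1352.

[14] J. van den Berg and D. Kiss, "Sublinearity of the travel-time variance for dependent first-passage percolation," *Ann. Probab.*, vol. 40, 2012.

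[15] D. Elboim and D. Schmid, "Mixing times and cutoff for the TASEP in the high and low density phase," *Probab. Math. Phys.*, vol. 5, 2024.

[16] H. Hennion and L. Hervé, *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*, Springer, 2001. For the finite-state local theorem, see A. N. Kolmogorov, "A local limit theorem for classical Markov chains," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 13, 1949.

[17] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.

[18] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[20] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

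[21] D. Cordero-Erausquin and M. Ledoux, "Hypercontractive measures, Talagrand's inequality, and influences," arXiv:1105.4533.
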